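\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Rs}{R^{\mathrm{sm}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{Optimal momentum weight sequences for the stochastic gradient method with prescribed step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the step-size and momentum weight of the stochastic gradient method are chosen independently, one can ask how much error the momentum weights alone are able to remove. We answer this question for strongly convex functions, optimizing over all real weight sequences. For smooth $m$-strongly convex functions, noise variance $\sigma^2$, and step-sizes $t_j=\gamma(j+1)^{-\alpha}$ with $0<\alpha<1$, the best worst-case mean-squared error that can be maintained is
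\[
(1+o(1))\,\frac{\sigma^2t_N}{m}\sqrt{\frac{\log\log\kappa}{\log\kappa}},\qquad \kappa=\frac1{t_N}.
\]
Momentum can therefore improve on the order $t_N$ of the plain method, but by no more than this factor. For non-smooth functions with squared sub-gradient norms at most $M$, the same formula holds with $\kappa=\sigma^2/M$ as this ratio grows. The optimal weights are negative. If they are bounded below by $-K$, the best error for smooth functions is asymptotically $\sigma^2t_N/(2m(1+K))$. We obtain the same values for a stage of the constant-and-drop strategy.
\end{abstract}

\section{Introduction}

The stochastic sub-gradient method (SG) and its version with Polyak's momentum \cite{polyak} (SGM) are standard tools in large-scale learning. To minimize $f$ over a closed convex set $D$, SGM starts from $\theta_{-1},\theta_0\in D$ and iterates
\begin{align}\label{sgm}
\theta_{j+1}=P_D\big(\theta_j-t_jg_j+\eta_j(\theta_j-\theta_{j-1})\big).
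\end{align}
Here $P_D$ is the projection onto $D$, $g_j$ is a noisy sub-gradient at $\theta_j$, $t_j>0$ is the step-size, and $\eta_j$ is the momentum weight. SG is the case $\eta_j=0$.

Hwang \cite{hwang} analyzed Eq.~(\ref{sgm}) with $\{t_j\}$ and $\{\eta_j\}$ as independent sequences. For a constant step-size $a$ and weights whose running means vanish, that paper bounds the mean-squared error of the averaged iterate by $2(M+\sigma^2)a/m$. For diminishing-to-zero step-sizes, it concludes that SGM at best matches the order of SG. It leaves open whether SGM has a smaller worst-case constant.

We determine how far these results can be improved by the choice of momentum weights. The step-sizes are given, and $\{\eta_j\}$ may be any real sequence. Our lower bounds impose no condition on its sign, size, or regularity. The sequences that attain them satisfy $\eta_j\le0$.

\subsection{Assumptions and contributions}

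We write $\|\cdot\|$ for the Euclidean norm, $\theta^*$ for the minimizer of $f$, and
\[
\psi(\kappa)=\sqrt{\frac{\log\log\kappa}{\log\kappa}}\qquad(\kappa\ge16).
\]

\noindent\textbf{Assumptions}

\medskip\noindent Assumption 1. The set $D\subset\mathbb R^n$ is compact and convex, has diameter at most $L$, and contains the ball of radius $\rho$ about $\theta^*$. The convex function $f:\mathbb R^n\to\mathbb R$ is $m$-strongly convex on $D$. Since $0\in\partial f(\theta^*)$, strong monotonicity gives
\begin{align}\label{mono}
s^\top(\theta-\theta^*)\ge m\|\theta-\theta^*\|^2\qquad(\theta\in D,\ s\in\partial f(\theta)).
\end{align}

\noindent Assumption 2. We have $g_j=s_j+n_j$, where $s_j\in\partial f(\theta_j)$ is determined by the past. The noise $n_j$ is independent of the past, with $E\{n_j\}=0$, $E\{\|n_j\|^2\}\le\sigma^2$, and $E\{\|n_j\|^4\}\le\bar\sigma^4$.

\medskip\noindent Assumption 3. All sub-gradients at points of $D$ have norm at most $\sqrt M$.

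\medskip\noindent Assumption 4 (smooth case only). The gradient of $f$ exists and is $\beta$-Lipschitz on $D$.

\medskip
Assumptions 1--3 are those of \cite{hwang} with two additions: $\rho$ quantifies the requirement that $\theta^*$ be interior, and the noise has a fourth moment. Only the upper bounds need these additions. The constants are fixed, with $0<\sigma\le\bar\sigma$, $\beta\ge m$, and $0<\rho\le\min\{L/2,\sqrt M/(3m)\}$.

For given deterministic sequences $\{t_j\}$ and $\{\eta_j\}$, let $R_N$ be the supremum of $E\{\|\theta_N-\theta^*\|^2\}$ over all dimensions, initial points, and problems satisfying Assumptions 1--3. Let $\Rs_N\le R_N$ be the supremum under Assumptions 1--4.

\medskip\noindent\textbf{Contributions}

\medskip\noindent$\bullet$ For step-sizes $\gamma(j+1)^{-\alpha}$ with $0<\alpha<1$, the optimal rate of $\Rs_N$ is $\frac{\sigma^2}{m}t_N\psi(1/t_N)$, including the leading constant. This is $o(t_N)$, whereas the error of SG has order $t_N$. For $R_N$ the order remains $t_N$, and the optimal constant is asymptotic to $\frac{\sigma^2}{m}\psi(\sigma^2/M)$ when the noise dominates. The constant of SG is at least $\frac{\sigma^2}{2m}$. Thus, for a common step-size sequence, the question of \cite{hwang} about constants has a positive answer.

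\medskip\noindent$\bullet$ For a constant-and-drop stage with step-size $a$, the same formulas give the optimal error floor, and the averaged iterate also achieves them. In the non-smooth case, we construct a problem on which neither averaging nor adaptive weights can beat this floor, unless an iterate is thrown a distance from $\theta^*$ that does not shrink with $a$.

\medskip
Section~\ref{related} discusses earlier work, Section~\ref{analysis} states the results, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

\section{Related works}\label{related}

For small step-sizes, a constant weight $\eta$ acts like a change of step-size from $t$ to $t/(1-\eta)$. Leen and Orr \cite{leen} derived this for step-sizes of order $1/j$, and Yuan, Ying, and Sayed \cite{yuan} proved it for constant step-sizes and smooth strongly convex functions. Rates and limiting distributions appear in \cite{gadat,gitman}, and sample complexity lower bounds on quadratics in \cite{ganesh}. Wang et al.\ \cite{wang} extend the equivalence with SG to a class of time-varying positive weights.

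Negative weights have been considered with constant parameters. Velikanov, Kuznedelev, and Yarotsky \cite{velikanov} show that they can benefit mini-batch SG on quadratics. Closest to our question, Mohammadi, Razaviyayn, and Jovanovi\'c \cite{mohammadi} bound the noise amplification of all stabilizing constant parameters on quadratics. On $f=\frac m2\|\theta\|^2$ with step-size $a$, stability requires $|\eta|<1$, and the stationary error is
\[
\frac{a\sigma^2(1+\eta)}{m(1-\eta)(2+2\eta-am)}>\frac{a\sigma^2}{4m}.
\]
A constant weight thus gains at most a factor of two over SG as $a\to0$. Lower bounds over time-varying heavy-ball schedules were recently obtained for noiseless smooth convex problems \cite{ma}. We know of no earlier weight sequence with last-iterate error $o(t_N)$ in our setting, and of no sharp lower bound that covers all real weights.

Several ingredients of our proofs are familiar. Expressing momentum through effective gradient weights is standard \cite{sebbouh,wang}. Individually unstable steps whose combined effect is stable occur in Chebyshev step-size schedules \cite{agarwal}. Using a fresh coordinate at each iteration, and hiding the minimizer behind a maximum, go back to Nemirovski and Yudin \cite{ny}. Our upper bounds end with a recursion of Chung's type \cite{chung}. The main new ingredients are the block in Lemma~\ref{block} and the potential function behind Lemma~\ref{line}.

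\section{Convergence analysis}\label{analysis}

We treat $t_j=\gamma(j+1)^{-\alpha}$ and $t_j=a$ together. Unless stated otherwise, $o(\cdot)$ and $\cO(\cdot)$ refer to the step-size tending to zero: the index grows in the first case, and $a\to0$ in the second. These estimates are uniform over the admissible problems. In both cases,
\begin{align}\label{slow}
t_J/t_N=1+o(1)\quad\text{if}\quad 0\le N-J=\cO\big(t_N^{-1}\log^3(1/t_N)\big).
\end{align}

We begin with the construction. For $K\ge0$ and an integer $B\ge1$, a \emph{$(K,B)$-block} starting at $i$ consists of the weights
\begin{align}\label{weights}
(\eta_i,\dots,\eta_{i+B})=\Big(0,\underbrace{-K,\dots,-K}_{B-1},-\frac K{1+K}\Big).
\end{align}
Put $\nu=1/(1+K)$, $\nu_j=\nu$ for $i\le j<i+B$, and $\nu_{i+B}=1$. The net effect of the block is to multiply the $j$th step-size by $\nu_j$.

\begin{lem}\label{block}
Let Assumptions 1--3 hold, and let a $(K,B)$-block start at $i$. Write $\cE_j=E\{\|\theta_j-\theta^*\|^2\}$ and $i'=i+B+1$. With $j$ ranging over the block, set
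\[
T=\sum_j\nu_jt_j,\qquad Q=\sum_j\nu_j^2t_j^2,\qquad S^2=\max_jE\{\|s_j\|^2\}.
\]
Let $A=(B+1)(1+K)^B$ and $d=At_i(\sqrt M+\sigma)$. Then $\sqrt{\cE_j}\le\sqrt{\cE_i}+d$ throughout the block, and
\begin{align}\label{blockeq}
\cE_{i'}\le(1-2mT)\cE_i+6TSd+Q\big(\sigma+S\sqrt{B+1}\big)^2+L^2\Big(\frac{At_i(\sqrt M+\bar\sigma)}\rho\Big)^4.
\end{align}
\end{lem}
\begin{proof} See Appendix~\ref{Ablock}. \end{proof}

The leading terms of Eq.~(\ref{blockeq}) multiply the error of SG by $(1+B\nu^2)/(1+B\nu)$. For example, repeating $(0,-1,-1,-1,-\frac12)$ gives the factor $2/3$. The choice $\nu=B^{-1/2}$ gives $2/(1+\sqrt B)$, at the price of oscillations amplified by about $B^{B/2}$ inside the block. The function $\psi$ arises from solving $B^B\approx\kappa$.

The next lemma shows that no other pattern does better. It is deterministic, so its weights may depend on the noise in any way.

\begin{lem}\label{line}
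For each $\delta\in(0,1)$ there are $\kappa_0$ and $C_0$ such that the following holds for $\kappa\ge\kappa_0$. Let $t_J\ge\dots\ge t_N>0$. Suppose that, for $J\le j<N$,
\begin{align}\label{radial}
x_{j+1}=x_j-t_j(c_jx_j+n_j)+\eta_j(x_j-x_{j-1}),
\end{align}
where $\eta_j\in\mathbb R$, $c_j\ge0$, $c_j^2\|x_j\|^2\le\sigma^2/\kappa$, $\|n_j\|=\sigma$, and $n_j$ is orthogonal to $x_j$ and $x_{j-1}$. Then
\begin{align}\label{lineeq}
\|x_j\|\ge(1-\delta)\,\sigma t_j\sqrt\kappa\,\psi(\kappa)
\end{align}
for all but at most $C_0\kappa$ indices $j\in[J,N]$. There are no exceptions if $x_{J-1}=x_J$ and $\|x_J\|\ge\sigma t_J\sqrt\kappa\,\psi(\kappa)$.
\end{lem}
\begin{proof} See Appendix~\ref{Aline}. \end{proof}

We apply this lemma to the following \emph{test problem} with horizon $N$. Let $\theta=(x,z)\in\mathbb R^{N+1}\times\mathbb R$, and let $e_{-1},\dots,e_{N-1}$ be an orthonormal basis of the $x$-space. For $0\le G\le\sqrt M/3$ and $0\le\zeta\le\rho$, set
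\begin{align}\label{test}
f(\theta)=\frac m2\|\theta\|^2+\max\{0,\ G\|x\|-m\zeta z\},\qquad D=\{\theta:\|\theta\|\le\rho\}.
\end{align}
The noise is $n_j=\pm\sigma e_j$ for $j<N$, with independent fair signs, and zero afterwards. The sub-gradient is
\[
s_j=m\theta_j+\chi_j\big(Gx_j/\|x_j\|,\,-m\zeta\big),\qquad \chi_j=\mathbf 1\{G\|x_j\|>m\zeta z_j\},
\]
with $0/0=0$. Unless stated otherwise, $\theta_{-1}=\theta_0=0$.

The minimizer is $\theta^*=0$. Assumptions 1--3 hold, as $m\rho+G+m\zeta\le\sqrt M$. The \emph{quadratic} test problem, $G=\zeta=0$, also satisfies Assumption 4. We will use two further facts.
\begin{itemize}
\item[(a)] The vector $x_j$ lies in the span of $\{e_i:i<j\}$. At every step without projection it obeys Eq.~(\ref{radial}), with $c_j\ge0$ and $c_j\|x_j\|\le m\|x_j\|+G$.
\item[(b)] For deterministic weights, changing the noise signs only reflects coordinates of $x$. Hence $\|x_j\|$ and $z_j$ are deterministic, and $\|\theta_j\|^2\le R_j$. In the quadratic case, $\|\theta_j\|^2\le\Rs_j$. Whenever the relevant bound is below $\rho^2$, the step producing $\theta_j$ involves no projection.
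\end{itemize}

The last lemma says that any weights that control the noise must also forget the past. For a horizon $N$, define $w_N=0$, $w_{N-1}=1$, and
\begin{align}\label{adj}
w_{j-1}=(1+\eta_j-mt_j)w_j-\eta_{j+1}w_{j+1}\qquad(j<N).
\end{align}
If $y_{j+1}=(1+\eta_j-mt_j)y_j-\eta_jy_{j-1}+F_j$ for $i\le j<N$, backward induction on $i$ gives
\begin{align}\label{rep}
y_N=w_{i-1}y_i-\eta_iw_iy_{i-1}+\sum_{j=i}^{N-1}w_jF_j.
\end{align}

\begin{lem}\label{forget}
Fix $C$, and suppose that $\Rs_j\le Ct_j$ for all large $j$. In the constant case, let $a$ be small enough. Put $\ell_N=\lceil t_N^{-1}\log^2(1/t_N)\rceil$. For all large $N$,
\begin{align}\label{wsum}
\sigma^2t_N^2\sum_{j=N-\ell_N}^{N-1}w_j^2\le\Rs_N,
\end{align}
and some $i\in(N-\ell_N,N)$ satisfies $|w_{i-1}|+|\eta_iw_i|=\cO(\log^{-1/2}(1/t_N))$. The implied constant and the threshold for $a$ do not depend on the weights.
\end{lem}
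\begin{proof} See Appendix~\ref{Aforget}. \end{proof}

\subsection{Diminishing-to-zero step-sizes}

Infima below range over all real sequences $\{\eta_j\}$ unless a restriction is shown.

\begin{thm}\label{dim}
Let $t_j=\gamma(j+1)^{-\alpha}$ with $\gamma>0$ and $0<\alpha<1$.

\noindent(i) For smooth functions,
\[
\inf_{\{\eta_j\}}\ \limsup_{N\to\infty}\frac{\Rs_N}{t_N\,\psi(1/t_N)}=\frac{\sigma^2}m.
\]
The infimum is attained by a sequence that depends only on $\{t_j\}$.

\noindent(ii) For every $\varepsilon>0$ there is $\kappa_1$, depending only on $\varepsilon$, such that $\kappa=\sigma^2/M\ge\kappa_1$ implies
\[
(1-\varepsilon)\frac{\sigma^2}m\psi(\kappa)\le\inf_{\{\eta_j\}}\ \limsup_{N\to\infty}\frac{R_N}{t_N}\le(1+\varepsilon)\frac{\sigma^2}m\psi(\kappa).
\]
(iii) For every $K\ge0$,
\[
\inf_{\{\eta_j\ge-K\}}\ \limsup_{N\to\infty}\frac{\Rs_N}{t_N}=\frac{\sigma^2}{2m(1+K)}.
\]
\end{thm}
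\begin{proof} See Appendix~\ref{Amain}. \end{proof}

By (i), the optimal order for smooth functions is $N^{-\alpha}\sqrt{\log\log N/\log N}$. By (iii), any improvement on the order $N^{-\alpha}$ requires weights that are unbounded below.

Lemma 1 and Theorem 3(i) of \cite{hwang} state a rate $\cO(1/N)$ for these step-sizes with $\gamma=1/m$. Part (i) shows that, for $\alpha<1$, no weight sequence achieves that rate. The discrepancy comes from a step in those proofs that bounds the partial products $\prod_{k>i}(1-mt_k)$ from above by the full product, which is smaller.

\subsection{Constant-and-drop step-sizes}

A stage of this strategy runs with a fixed step-size $a$ until the error reaches its floor. The next theorem gives the lowest floor that momentum can produce.

\begin{thm}\label{const}
Let $t_j=a$ and $\varepsilon>0$. For all sufficiently small $a$, each quantity on the left lies between $1-\varepsilon$ and $1+\varepsilon$ times the value on the right:
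\begin{align*}
\text{(i)}\quad&\inf_{\{\eta_j\}}\limsup_N\Rs_N, &&\frac{\sigma^2a}m\,\psi(1/a);\\
\text{(ii)}\quad&\inf_{\{\eta_j\}}\limsup_NR_N, &&\frac{\sigma^2a}m\,\psi(\sigma^2/M),\quad\text{provided }\sigma^2/M\ge\kappa_1(\varepsilon);\\
\text{(iii)}\quad&\inf_{\{\eta_j\ge-K\}}\limsup_N\Rs_N, &&\frac{\sigma^2a}{2m(1+K)},\quad\text{for fixed }K\ge0.
\end{align*}
The upper bounds also hold for the average $\frac1{N+1}\sum_{j=0}^N\theta_j$.
\end{thm}
\begin{proof} See Appendix~\ref{Amain}. \end{proof}

The upper bounds are uniform in the initial points, so they apply to every sufficiently long stage. For large $\sigma^2/M$, part (ii) improves the bound $2(M+\sigma^2)a/m$ of \cite[Theorem 4]{hwang} by an unbounded factor. One might hope to go further by combining the iterates differently, or by choosing the weights adaptively. The following example limits both options.

\begin{thm}\label{avg}
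Let $0<\delta<1/4$, let $\sigma^2/M$ be large enough in terms of $\delta$, and let $t_j=a$ be sufficiently small. For every $N$ there is a problem satisfying Assumptions 1--3, with $\theta_{-1}=\theta_0$ and $\|\theta_0-\theta^*\|^2\le\sigma^2a/m$, that has the following property. For every realization of the noise and all real $\eta_0,\dots,\eta_{N-1}$, either $\max_{j\le N}\|\theta_j-\theta^*\|>\delta\rho$, or every affine combination $\bar\theta$ of $\theta_0,\dots,\theta_N$ satisfies
\[
\|\bar\theta-\theta^*\|^2\ge(1-4\delta)\frac{\sigma^2a}m\,\psi(\sigma^2/M).
\]
\end{thm}
\begin{proof} See Appendix~\ref{Aavg}. \end{proof}

\section{Conclusions and discussions}\label{conclusion}

With the step-sizes prescribed, the best momentum weights multiply the classical error $\sigma^2t_N/(2m)$ by $(2+o(1))\psi(\kappa)$. Here $\kappa=1/t_N$ for smooth functions and $\kappa=\sigma^2/M$ for non-smooth ones. The factor tends to zero, so momentum can do more than rescale the step-size by a constant. It does so very slowly, however, so momentum is a poor substitute for lowering the step-size.

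Three questions remain. First, our lower bounds concern dimension-free guarantees, as in \cite{hwang}, and use a dimension that grows with the horizon. We have not determined the optimum in fixed dimension. Second, we have not determined the non-smooth constant when $\sigma^2/M$ is small or moderate. Third, we do not know whether the first alternative in Theorem~\ref{avg} can be removed. Theorems~\ref{dim} and~\ref{const} need no such alternative.

\begin{thebibliography}{99}
\bibitem{polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{hwang} W.-L. Hwang, ``Convergence rates of stochastic gradient method with independent sequences of step-size and momentum weight,'' arXiv:2408.02678, 2024.
\bibitem{leen} T.~K. Leen and G.~B. Orr, ``Optimal stochastic search and adaptive momentum,'' in \emph{NIPS}, 1993.
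\bibitem{yuan} K.~Yuan, B.~Ying, and A.~H. Sayed, ``On the influence of momentum acceleration on online learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{gadat} S.~Gadat, F.~Panloup, and S.~Saadane, ``Stochastic heavy ball,'' \emph{Electron. J. Stat.}, vol.~12, 2018.
\bibitem{gitman} I.~Gitman, H.~Lang, P.~Zhang, and L.~Xiao, ``Understanding the role of momentum in stochastic gradient methods,'' in \emph{NeurIPS}, 2019.
\bibitem{ganesh} S.~Ganesh, R.~Deb, G.~Thoppe, and A.~Budhiraja, ``Does momentum help in stochastic optimization? A sample complexity analysis,'' in \emph{UAI}, 2023.
\bibitem{wang} R.~Wang, S.~Malladi, T.~Wang, K.~Lyu, and Z.~Li, ``The marginal value of momentum for small learning rate SGD,'' in \emph{ICLR}, 2024.
\bibitem{velikanov} M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky, ``A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta,'' arXiv:2206.11124, 2022.
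\bibitem{mohammadi} H.~Mohammadi, M.~Razaviyayn, and M.~R. Jovanovi\'c, ``Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms,'' arXiv:2209.11920, 2022.
\bibitem{ma} J.~Ma and J.~Zhang, ``A lower bound for the heavy-ball method on smooth convex functions,'' arXiv:2609.08656, 2026.
\bibitem{sebbouh} O.~Sebbouh, R.~M. Gower, and A.~Defazio, ``Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball,'' in \emph{COLT}, 2021.
\bibitem{agarwal} N.~Agarwal, S.~Goel, and C.~Zhang, ``Acceleration via fractal learning rate schedules,'' in \emph{ICML}, 2021.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{chung} K.~L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~25, 1954.
\end{thebibliography}

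\appendix

\section{Proof of Lemma~\ref{block}}\label{Ablock}

Let $v_j=\theta_j-\theta_{j-1}$. Eq.~(\ref{sgm}) reads $v_{j+1}-\eta_jv_j=-t_jg_j-\pi_j$, where the projection residual satisfies $\pi_j^\top(\theta-\theta_{j+1})\le0$ for all $\theta\in D$. By Eq.~(\ref{weights}), we have $\eta_i=0$ and $\nu_j-\eta_{j+1}\nu_{j+1}=1$ for $i\le j<i+B$. Multiplying by $\nu_j$ and summing over the block therefore gives
\begin{align}\label{net}
\theta_{i'}=\theta_i-\sum_j\nu_jt_jg_j-\sum_j\nu_j\pi_j.
\end{align}

Let $\Delta=\sum_j\|v_{j+1}\|$ be the path length of the block. Since $P_D$ is non-expansive and $\theta_j\in D$, we have $\|v_{j+1}\|\le|\eta_j|\|v_j\|+t_i\|g_j\|$. Minkowski's inequality and $\sum_{l=0}^BK^l\le(1+K)^B$ yield
\[
E\{\Delta^2\}^{1/2}\le d,\qquad E\{\Delta^4\}^{1/4}\le At_i(\sqrt M+\bar\sigma).
\]
The first bound proves $\sqrt{\cE_j}\le\sqrt{\cE_i}+d$.

If $\Delta\le\rho$, then $\theta^*+\theta_{j+1}-\theta_{i'}\in D$, so $\pi_j^\top(\theta_{i'}-\theta^*)\ge0$ for every $j$ in the block. Adding $\sum_j\nu_j\pi_j$ to $\theta_{i'}-\theta^*$ then cannot reduce its norm. By Eq.~(\ref{net}),
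\begin{align}\label{noproj}
\cE_{i'}\le E\Big\{\Big\|\theta_i-\theta^*-\sum_j\nu_jt_jg_j\Big\|^2\Big\}+L^2\Pr(\Delta>\rho).
\end{align}
Markov's inequality bounds the last term by the last term of Eq.~(\ref{blockeq}).

Eq.~(\ref{mono}) implies $m\|\theta_i-\theta^*\|\le\|s_i\|$, and hence
\[
s_j^\top(\theta_i-\theta^*)\ge m\|\theta_j-\theta^*\|^2-\|s_j\|\Delta\ge m\|\theta_i-\theta^*\|^2-(2\|s_i\|+\|s_j\|)\Delta.
\]
Thus $E\{g_j^\top(\theta_i-\theta^*)\}\ge m\cE_i-3Sd$. Finally, the noise terms are uncorrelated and $T^2\le(B+1)Q$, so
\[
E\Big\{\Big\|\sum_j\nu_jt_jg_j\Big\|^2\Big\}\le(\sigma\sqrt Q+TS)^2\le Q\big(\sigma+S\sqrt{B+1}\big)^2.
\]
Expanding the square in Eq.~(\ref{noproj}) completes the proof. \qed

\section{Proof of Lemma~\ref{line}}\label{Aline}

In this appendix, $o(1)$ refers to $\kappa\to\infty$ with $\delta$ fixed, and $\psi=\psi(\kappa)$. Momentum moves the iterate only along the line through $x_{j-1}$ and $x_j$. We therefore track the distance of this line from the origin.

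\medskip\noindent\emph{Step 1: one update.}
Let $v_j=x_j-x_{j-1}$ and $\hat v_j=v_j/\|v_j\|$. Write
\[
\frac{x_j}{\sigma t_j}=h_j+p_j\hat v_j,\qquad h_j\perp\hat v_j,\qquad H_j=\|h_j\|^2,
\]
with $\hat v_j=0$ and $p_j=0$ if $v_j=0$. Fix $j<N$, write $H=H_j$ and $p=p_j$, and set
\[
b=t_jc_j,\qquad \mu=bH,\qquad k=1+b^2H,\qquad u=\frac{\eta_j\|v_j\|}{\sigma t_j}-bp.
\]
The hypothesis on $c_j$ says that $b^2(H+p^2)\le1/\kappa$. In particular, $1\le k\le1+1/\kappa$.

The three terms of $v_{j+1}/(\sigma t_j)=u\hat v_j-bh_j-n_j/\sigma$ are orthogonal. This vector has norm $V=\sqrt{u^2+k}\ge1$, and its inner product with $x_j/(\sigma t_j)$ is $up-\mu$. Hence the component of $x_{j+1}/(\sigma t_j)$ along $\hat v_{j+1}$, and the squared norm of its orthogonal part, are
\[
p'=V+\frac{up-\mu}V,\qquad H'=H+p^2-\frac{(up-\mu)^2}{V^2}.
\]
Since $t_{j+1}\le t_j$, we have $H_{j+1}\ge H'$ and $|p_{j+1}|\ge|p'|$. Moreover,
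\[
kV^2(H'-H)=k(kp^2+2up\mu-\mu^2)=(kp+\mu u)^2-\mu^2V^2.
\]
This gives the identity
\begin{align}\label{ident}
H'-H=\frac{\omega^2-\mu^2}k,\qquad \omega=\frac{kp+\mu u}V.
\end{align}
In particular, $H'\ge H-\mu^2/k=H/k$. With $q=|p|/V$, the bounds $|u|\le V$ and $V\ge1$ also give
\begin{align}\label{trade}
|\omega|\ge q-\mu,\qquad p'\ge(1-q-\mu)V.
\end{align}
So the line can approach the origin only when $q$ is small, and then the component along the line grows by a large factor.

\medskip\noindent\emph{Step 2: a potential function.}
Choose $\vartheta\in(0,1)$ with $\vartheta^2>1-\delta$, and put
\[
\xi=\frac{1-\vartheta}2,\qquad H_*=\vartheta^4\kappa\psi^2,\qquad r=\frac{\xi^2}{10\psi^2},\qquad \lambda=\frac{\vartheta^3}{\log\kappa}.
\]
Define
\[
\phi(y)=-\lambda\log\Big(1+\frac{rH_*}y\Big),\qquad \Phi_j=H_j+\phi(p_j^2+\psi^2).
\]
The function $\phi$ is increasing. We have $\log r=(1+o(1))\log\log\kappa$, and $rH_*/y\le r\kappa$ for $y\ge\psi^2$. Therefore
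\begin{align}\label{range}
\lambda\log r=(\vartheta^3+o(1))\psi^2,\qquad -1\le-\vartheta^3-o(1)\le\phi(y)\le0\quad(y\ge\psi^2).
\end{align}

Let $y=p^2+\psi^2$, $y'=p'^2+\psi^2$, and $\tau=H_*/(H_*+y)$. We claim that, for large $\kappa$,
\begin{align}\label{drift}
H\le H_*\quad\Longrightarrow\quad\Phi_{j+1}-\Phi_j\ge c_*\psi^2\tau,\qquad c_*=\frac{\vartheta^3-\vartheta^4}2.
\end{align}
By monotonicity, it suffices to bound $H'-H+\phi(y')-\phi(y)$ from below. From $H\le H_*$ and $b^2(H+p^2)\le1/\kappa$ we get
\begin{align}\label{mu}
\mu^2\le\frac{H_*}\kappa\cdot\frac{H_*}{H_*+p^2}\le(\vartheta^4+o(1))\psi^2\tau,
\end{align}
so $\mu\le\psi$. If $q<\vartheta$, Eq.~(\ref{trade}) gives $p'\ge\xi V$. Since $y\le(q^2+\psi^2)V^2$, it follows that
\begin{align}\label{grow}
y'\ge\frac{\xi^2}{q^2+\psi^2}\,y\qquad(q<\vartheta).
\end{align}
There are three cases.

\smallskip\noindent i) $q\ge\vartheta$. Eqs.~(\ref{ident}) and (\ref{trade}) give $H'-H\ge\vartheta^2-o(1)$. By Eq.~(\ref{range}), $\phi$ decreases by at most $\vartheta^3+o(1)$. The net increase exceeds $\psi^2$ for large $\kappa$.

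\smallskip\noindent ii) $3\psi\le q<\vartheta$. Here $|\omega|\ge2\psi$, so $H'-H\ge3\psi^2/k\ge2\psi^2$. Eq.~(\ref{grow}) gives $y'\ge\xi^2y/2$, so $\phi$ decreases by at most $\lambda\log(2/\xi^2)=o(\psi^2)$. The net increase again exceeds $\psi^2$.

\smallskip\noindent iii) $q<3\psi$. Eq.~(\ref{grow}) gives $y'\ge ry$. By concavity of the logarithm,
\[
\phi(y')-\phi(y)\ge\lambda\log\frac{y+rH_*}{y+H_*}=\lambda\log(1-\tau+\tau r)\ge\lambda\tau\log r.
\]
Also $H'-H\ge-\mu^2$. By Eqs.~(\ref{range}) and (\ref{mu}), the net increase is at least $(\vartheta^3-\vartheta^4-o(1))\psi^2\tau$.

\smallskip\noindent This proves Eq.~(\ref{drift}).

\medskip\noindent\emph{Step 3: counting exceptions.}
If $H_j>H_*$, then $\Phi_{j+1}\ge H_*/k-1\ge H_*-2$. Together with Eq.~(\ref{drift}), this shows that once $\Phi_j\ge H_*-2$, the same holds at all later indices. Before that time, $H_j\le\Phi_j+1<H_*$, so $\Phi_j$ is non-decreasing. Initially, $\Phi_J\ge-1$.

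Call $j$ exceptional if $H_j+p_j^2<H_*-2$. Such an index has $\Phi_j<H_*-2$ and $\tau\ge1/2$. If $j<N$, the next update therefore raises $\Phi$ by at least $c_*\psi^2/2$. The number of exceptional indices is thus at most $1+2H_*/(c_*\psi^2)\le C_0\kappa$.

At every other index, $\|x_j\|^2\ge\sigma^2t_j^2(H_*-2)$. This implies Eq.~(\ref{lineeq}) for large $\kappa$, because $\vartheta^4>(1-\delta)^2$. Under the last hypothesis of the lemma, $H_J\ge H_*$, so $\Phi_J\ge H_*-1$ and no index is exceptional. \qed

\section{Proof of Lemma~\ref{forget}}\label{Aforget}

Run the quadratic test problem, and put $J=N-\ell_N$ and $t=t_N$. By fact (b) and Eq.~(\ref{slow}), $\|x_j\|^2=\cO(t)$ on $[J,N]$, and no projection occurs there. By Eq.~(\ref{rep}), the $e_j$-coordinate of $x_N$ is $\pm\sigma t_jw_j$ for $J\le j<N$. This proves Eq.~(\ref{wsum}), and shows that $\sum_{j=J}^{N-1}w_j^2=\cO(1/t)$.

For $J<j<N$, the vector $v_j=x_j-x_{j-1}$ has $e_{j-1}$-coordinate $\pm\sigma t_{j-1}$, so $\|v_j\|\ge\sigma t_j$. For small $t$ we also have $m\|x_j\|\le\sigma/2$. Therefore
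\[
\|v_{j+1}\|\ge\|\eta_jv_j-mt_jx_j\|\ge\big(|\eta_j|-\tfrac12\big)\|v_j\|.
\]
Since $\|v_j\|\le2\rho$, a run of consecutive indices in $(J,N)$ with $|\eta_j|>2$ has length $\cO(\log(1/t))$. The number of $i\in(J,N)$ with $|\eta_i|\le2$ is thus at least a positive constant times $t^{-1}\log(1/t)$. The sum of $w_{i-1}^2+w_i^2$ over these indices is $\cO(1/t)$. One of them therefore has $w_{i-1}^2+w_i^2=\cO(1/\log(1/t))$, as required. \qed

\section{Proof of Theorems~\ref{dim} and~\ref{const}}\label{Amain}

\subsection*{Upper bounds}

Call the block with $B=\lfloor\psi(\kappa)^{-2}\rfloor$ and $K=\sqrt B-1$ the \emph{$\kappa$-block}. With $\Lambda=\log\kappa$, we have $B\log B\le\Lambda-\Lambda\log\log\Lambda/\log\Lambda$. Hence, for large $\kappa$,
\begin{align}\label{kblock}
\frac{1+B\nu^2}{1+B\nu}=\frac2{1+\sqrt B}\le2\psi(\kappa),\qquad A^2=(B+1)^2B^B\le\frac\kappa{\log^4\kappa}.
\end{align}
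Fix $\delta>0$. We concatenate blocks, with targets $U_i$, as follows.
\begin{itemize}
\item[(i)] Use $\eta_j=0$ while $t_j>1/16$. Afterwards, the block starting at $i$ is the $(1/t_i)$-block. Put $U_i=\frac{\sigma^2}mt_i\psi(1/t_i)$.
\item[(ii)] Repeat the $\kappa$-block with $\kappa=\sigma^2/M$. Put $U_i=(1+\delta)\frac{\sigma^2}mt_i\psi(\kappa)$.
\item[(iii)] Repeat a fixed $(K,B)$-block. Put $U_i=\frac{\sigma^2t_i}{2m}\cdot\frac{1+B\nu^2}{1+B\nu}$.
\end{itemize}
In each case,
\[
(1-o(1))t_i\le T\le(B+1)t_i=o(1),\qquad \frac QT=(1+o(1))\,t_i\,\frac{1+B\nu^2}{1+B\nu}.
\]
Also $d^2=o(U_i)$, and the last term of Eq.~(\ref{blockeq}) is $o(TU_i)$. In case (i), these two estimates follow from $A^2t_i\le\log^{-4}(1/t_i)$. In the other cases, they hold because $A$ is fixed. We claim that
\begin{align}\label{chung}
\cE_{i'}\le\cE_i-2mT(\cE_i-U_i)+o(T)(\cE_i+U_i).
\end{align}

In cases (i) and (iii), Assumption 4 gives $S\le\beta(\sqrt{\cE_i}+d)$. Using $Q\le t_iT$, we see that both $6TSd$ and $Q(B+1)S^2$ are $o(T)(\cE_i+U_i)$. Moreover, $Q\sigma^2\le(2+o(1))mTU_i$. The cross term $2Q\sigma S\sqrt{B+1}$ is twice the geometric mean of $Q\sigma^2$ and $Q(B+1)S^2$, so it is also $o(T)(\cE_i+U_i)$. This proves Eq.~(\ref{chung}) in these cases.

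In case (ii), $S\le\sigma/\sqrt\kappa$ and $d\le2At_i\sigma$. By Eq.~(\ref{kblock}), the two middle terms of Eq.~(\ref{blockeq}) sum to at most
\[
T\sigma^2t_i\Big[\frac{12}{\log^2\kappa}+(2+o(1))\psi(\kappa)\Big(1+\sqrt{\tfrac{B+1}\kappa}\Big)^2\Big].
\]
This is at most $(2+o(1))mTU_i$ once $\kappa$ is large in terms of $\delta$, which again gives Eq.~(\ref{chung}).

For diminishing step-sizes, $U_i/U_{i'}=1+\cO(B/i)=1+o(T)$, because $\alpha<1$. For a constant step-size the ratio is $1$. Thus $X_i=\cE_i/U_i$ satisfies
\[
X_{i'}-1\le\big(1-2mT+o(T)\big)(X_i-1)+o(T).
\]
The values of $T$ over successive blocks have infinite sum, the coefficients do not depend on the problem, and $\cE_i\le L^2$. Hence the supremum of $X_i$ over all problems has upper limit at most $1$ along block starts in the diminishing case, and at most $1+o(1)$ in the constant case. The bound $\sqrt{\cE_j}\le\sqrt{\cE_i}+d$ extends this to all indices.

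This proves the upper bounds in (i) and (ii). For (iii), take $B$ large and use $(1+B\nu^2)/(1+B\nu)\to1/(1+K)$. The statement about averages follows from convexity of the squared norm.

\subsection*{Lower bounds}

Fix $0<\delta<1/6$ and an arbitrary weight sequence. Take $N$ large, and put $t=t_N$ and $J=N-\lceil t^{-1}\log^3(1/t)\rceil$. In the constant case, the smallness required of $a$ below does not depend on the weights.

\medskip\noindent(i) Suppose that $\Rs_j\le(1-3\delta)\frac{\sigma^2}mt_j\psi(1/t_j)$ for all large $j$. Run the quadratic test problem. By fact (b) and Eq.~(\ref{slow}), no projection occurs on $[J,N]$, and there
\begin{align}\label{contra}
\|x_j\|^2\le(1-3\delta+o(1))\frac{\sigma^2}mt\psi(1/t).
\end{align}
Lemma~\ref{line} therefore applies with $c_j=m$ and $\kappa=1/(mt\psi(1/t))$. We have $\psi(\kappa)=(1+o(1))\psi(1/t)$, and $C_0\kappa<N-J$ for small $t$. So some $j\in[J,N]$ satisfies
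\[
\|x_j\|^2\ge(1-\delta)^2\sigma^2t^2\kappa\,\psi(\kappa)^2=\big((1-\delta)^2+o(1)\big)\frac{\sigma^2}mt\psi(1/t).
\]
This contradicts Eq.~(\ref{contra}).

\medskip\noindent(ii) Let $\kappa=\sigma^2/M$, and suppose that $R_j\le(1-6\delta)\frac{\sigma^2}mt_j\psi(\kappa)$ for all large $j$. Set
\begin{align}\label{param}
G=\frac{\sqrt M}3,\qquad \zeta^2=(1-4\delta)\frac{\sigma^2}mt\psi(\kappa),\qquad \kappa'=\frac{\sigma^2}{(1+\delta)^2G^2}=\frac{9\kappa}{(1+\delta)^2},
\end{align}
and run the test problem (\ref{test}). For $\kappa$ large in terms of $\delta$, we have $\kappa'\ge\kappa_0$ and $\psi(\kappa')\ge(1-\delta)\psi(\kappa)$.

For small $t$, fact (b) and Eq.~(\ref{slow}) give
\begin{align}\label{small}
\|\theta_j\|^2\le(1-\delta)\zeta^2\qquad(J\le j\le N).
\end{align}
Thus no projection occurs on this interval, and $c_j\|x_j\|\le(1+\delta)G$ by fact (a). Apply Lemma~\ref{line} with $\kappa'$. All but $C_0\kappa'$ indices in $[J,N]$ satisfy
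\begin{align}\label{active}
G\|x_j\|\ge\frac{(1-\delta)^2}{1+\delta}\sigma^2t\psi(\kappa)\ge(1-3\delta)\sigma^2t\psi(\kappa)>m\zeta^2.
\end{align}
Since $z_j<\zeta$, these indices have $\chi_j=1$.

The bound $C_0\kappa'$ does not depend on $t$, and $\ell_{N'}=o(N-J)$ uniformly for $N'\in[J,N]$. Hence there is an interval $[N'-\ell_{N'},N']\subset[J,N]$ on which $\chi_j=1$ throughout. There, $y_j=z_j-\zeta$ satisfies
\[
y_{j+1}=(1+\eta_j-mt_j)y_j-\eta_jy_{j-1},\qquad |y_j|\le2\zeta.
\]
Because $\Rs_j\le R_j$, Lemma~\ref{forget} applies at the horizon $N'$. Together with Eq.~(\ref{rep}), it gives $|y_{N'}|=o(\zeta)$. So $z_{N'}=(1+o(1))\zeta$, which contradicts Eq.~(\ref{small}).

\medskip\noindent(iii) Let $\eta_j\ge-K$. We may assume that $\Rs_j\le\sigma^2t_j/m$ for all large $j$, since otherwise the lower bound already holds. Put $u_j=w_{j-1}-\eta_jw_j$. Then $u_N=1$, and Eq.~(\ref{adj}) gives $u_{j+1}=u_j+mt_jw_j$. Also
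\[
2u_jw_j=2w_{j-1}w_j-2\eta_jw_j^2\le w_{j-1}^2+(1+2K)w_j^2.
\]
It follows that
\[
u_{j+1}^2-u_j^2\le mt_j\big(w_{j-1}^2+(1+2K+mt_j)w_j^2\big).
\]
Sum this over $i\le j<N$, where $i$ is the index from Lemma~\ref{forget}, so that $u_i=o(1)$. By Eqs.~(\ref{slow}) and (\ref{wsum}),
\[
1-o(1)\le(2+2K+o(1))\,mt\sum_{j=i-1}^{N-1}w_j^2\le(2+2K+o(1))\frac{m\Rs_N}{\sigma^2t}.
\]
This is the lower bound in (iii). Since $\delta$ was arbitrary, both theorems follow. \qed

\section{Proof of Theorem~\ref{avg}}\label{Aavg}

Use the test problem with the parameters of Eq.~(\ref{param}), where $t=a$ and $\kappa=\sigma^2/M$. Start from
\[
x_{-1}=x_0=\sigma a\sqrt{\kappa'}\,\psi(\kappa')\,e_{-1},\qquad z_{-1}=z_0=\zeta.
\]
For small $a$, independently of $N$, this point lies in $D$ and has squared norm at most $\sigma^2a/m$.

Fix the noise signs and the weights, and suppose that $\|\theta_j\|\le\delta\rho$ for all $j\le N$. Then no projection occurs, and fact (a) gives $c_j\|x_j\|\le m\delta\rho+G\le(1+\delta)G$. Lemma~\ref{line} applies with $\kappa'$ and $J=0$, and has no exceptional indices. Hence Eq.~(\ref{active}) holds for every $0\le j\le N$.

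If $z_{j-1}=z_j=\zeta$, then Eq.~(\ref{active}) gives $\chi_j=1$. The $z$-components of the sub-gradient, the noise, and the momentum term all vanish, so $z_{j+1}=\zeta$. By induction, every iterate up to time $N$ has $z$-coordinate $\zeta$. The same is true of every affine combination $\bar\theta$ of these iterates, and therefore $\|\bar\theta-\theta^*\|^2\ge\zeta^2$. \qed

\end{document}
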